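# Analytic Continuation Approach to Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$-stage convex stochastic programs whose data process is arbitrary and is accessible only by conditional sampling. Known bounds for Stochastic Approximation (SA) and Sample Average Approximation (SAA) methods are exponential in $T$, or in a power of the inverse accuracy or of the condition number. We show that this can be avoided when the stage costs are quadratic with arbitrary random coefficients, or have curvature within a constant factor of such a quadratic. If $N$ bounds the number of stages, the dimension of decisions, the condition number and the inverse accuracy, then a near-optimal policy can be executed with $N^{O(\ln N)}$ samples and operations and with polynomial memory. We also prove that every algorithm needs $N^{\Omega(\ln N)}$ oracle calls. The upper bound extends to convex-concave saddle point problems.

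**Key words:** multistage stochastic programming, Monte Carlo sampling, complexity, Riccati recursion, analytic continuation, saddle point, lower bounds

## 1 Introduction

The subject of this paper is the multistage problem

$$\min_{x}\Big\{f(x):=\mathbb E\sum_{t=1}^T\Big[F_t(x_{t-1},x_t,\xi_{[t]})+\tfrac\mu2\|x_t\|^2\Big]\Big\}.\tag{1.1}$$

Here $\xi_1,\dots,\xi_T$ is a random process, $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, $x_0=0$ and $0<\mu\le1$. The minimum is taken over *policies*: each $x_t\in\mathbb R^n$ is a square integrable function of $\xi_{[t]}$. We call a realization of $\xi_{[t]}$ a *node* of stage $t$, write $z_t=(x_{t-1},x_t)$, and usually suppress the node in the notation. The process may have any dimension and any dependence on its past. Our assumptions are as follows.

**(A1)** At every node one can draw independent realizations of $\xi_{t+1}$ from its conditional distribution.

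**(A2)** The functions $F_t$ are differentiable in $z\in\mathbb R^{2n}$. Given a node and a point $z$, an oracle returns $G_t(z):=\nabla F_t(z)$ and a symmetric matrix $C_t\succeq0$ which depends on the node only. The data are normalized so that $F_t(0)=0$, $\|G_t(0)\|\le1$ and $\|C_t\|\le1$.

**(A3)** For a known $\rho\ge1$, the functions $F_t(z)-\frac1{2\rho}z^\top C_tz$ and $\frac12z^\top C_tz-F_t(z)$ are convex.

The case $\rho=1$ comprises all convex quadratic costs with random coefficients. Another example is $F_t(z)=\sum_i\varphi_i(a_i^\top z)$ with $1/\rho\le\varphi_i''\le1$ and random vectors $a_i$. The matrices $C_t$ may be singular and may change arbitrarily from node to node, so $\rho$ places no restriction on the condition number $1/\mu$. For a target accuracy $\varepsilon$ we measure the size of the problem by

$$N:=\max\{100,\ n,\ T,\ 1/\mu,\ 1/\varepsilon,\ \rho\}.$$

For static problems, Juditsky, Lan, Nemirovski and Shapiro [8] showed that SA attains the $O(\varepsilon^{-2})$ sample size of SAA with much less computation. With many stages both approaches deteriorate. The SAA bound is of order $\varepsilon^{-2(T-1)}$ scenarios [13, 14]. The dynamic SA method of Lan and Zhou [10] is also exponential in $T$, even for strongly convex costs. Multilevel estimators of nested expectations [12, 15] improve the dependence on $\varepsilon$ for fixed $T$.

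The closest works are those of Zhang and Jaillet [17] and of Cetin, Chen and Goldberg [4]. They run a first order method in the space of policies and evaluate its iterates only at the nodes where they are needed. The cost is then exponential in the number of iterations. For instance, [17] obtains total error $O(\varepsilon T)$ at cost $T\exp\{O(\varepsilon^{-2})\}$. For quadratic costs the solution is described by a classical Riccati recursion (cf. [3]), but with path dependent coefficients this recursion is a $T$-fold nested expectation. As far as we know, all published bounds for (1.1) are exponential in a power of $N$, even when $\rho=1$.

We prove that an $\varepsilon$-optimal policy can be executed at cost $N^{O(1)\rho\ln N}$ (Theorem 3.1), and that cost $N^{c\ln N}$ is necessary already for $\rho=1$ (Theorem 4.1). Thus, for bounded $\rho$, the complexity of (1.1) is $\exp\{\Theta(\ln^2N)\}$. General nonsmooth costs and inequality constraints are not covered. The constants are large, and we make no claim of practical efficiency.

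The method combines several known ideas. Its correction step is the Newton iteration of Kleinman [9] and Hewer [7], implemented by particle resampling (cf. [5]). The use of analyticity to obtain quasi-polynomial bounds is in the spirit of Barvinok [2]. The recursive evaluation of iterates in Section 3 follows [4, 17].

Section 2 shows how to evaluate the Riccati recursion at a given node. Section 3 converts this into a policy for (1.1) and for saddle point problems. The lower bound is derived in Section 4, and three technical proofs are deferred to the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $O(1)$ and $c$ denote positive absolute constants. *Cost* is the total number of samples, oracle calls and real arithmetic operations. All data are Borel measurable, and every call to a randomized procedure uses fresh randomness.

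## 2 Riccati Recursion, Basic Theory

In this section we use only that

$$C_t=\begin{bmatrix}A_t&B_t\\ \bar B_t&D_t\end{bmatrix},\qquad\|C_t\|\le1,\qquad z^\top C_tz\ge0\quad\forall z\in\mathbb R^{2n}.\tag{2.1}$$

Symmetry is not assumed, so that the results will apply to saddle point problems as well.

### 2.1 Dependence on the regularization parameter

Replace $\mu$ by a complex parameter $s$ with $\operatorname{Re}s>0$. Starting from $Q_T=0$, define

$$H_t:=D_t+sI+Q_t,\qquad P_t:=A_t-B_tH_t^{-1}\bar B_t,\qquad Q_{t-1}:=\mathbb E[P_t\mid\xi_{[t-1]}].\tag{2.2}$$

The right and left *gains* are $K_t:=-H_t^{-1}\bar B_t$ and $L_t:=-(B_tH_t^{-1})^\top$.

**Lemma 2.1** *At every node the matrices (2.2) are well defined and holomorphic in the half-plane $\operatorname{Re}s>0$, and*

$$\|H_t^{-1}\|\le\frac1{\operatorname{Re}s},\qquad\|Q_t\|\le1+\frac1{\operatorname{Re}s},\qquad\operatorname{Re}\,x^*Q_tx\ge0\quad\forall x\in\mathbb C^n.$$

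**Proof.** Suppose the claims hold for $Q_t$. Then $\operatorname{Re}\,x^*H_tx\ge(\operatorname{Re}s)\|x\|^2$. This gives the bound on $H_t^{-1}$, and hence $\|P_t\|\le1+1/\operatorname{Re}s$. For $y=K_tx$ and $z=(x,y)$ we have $\bar B_tx+H_ty=0$, so that

$$x^*P_tx=z^*C_tz+y^*(sI+Q_t)y.\tag{2.3}$$

Thus $\operatorname{Re}\,x^*P_tx\ge0$. These properties pass to $Q_{t-1}$. So does holomorphy, since the bounds are locally uniform in $s$. ∎

From now on $s$ is real and $s\ge1/N$, so that $\|Q_t\|\le2N$. For real $s$ and $x$, identity (2.3) also holds with $y=L_tx$, because then $x^\top B_t+y^\top H_t=0$.

A *$\sigma$-estimator at $s$* is a randomized procedure which, given any node, returns a matrix $\widehat Q$ with

$$\operatorname{Prob}\{\|\widehat Q-Q_t(s)\|>\sigma\}\le\sigma^2.$$

We describe two operations on estimators. The first improves the accuracy, and the second decreases $s$.

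### 2.2 Correction by simulation

Suppose that we have a $\sigma$-estimator at $s$ with $\sigma\le N^{-6}$. Call it at a node, and set $\widetilde J_t:=(D_t+sI+\widehat Q)^{-1}$ if this inverse exists and has norm at most $2/s$. Otherwise set $\widetilde J_t:=0$. The approximate gains are $\widetilde K_t:=-\widetilde J_t\bar B_t$ and $\widetilde L_t:=-(B_t\widetilde J_t)^\top$.

The norm of $\widetilde J_t-H_t^{-1}$ never exceeds $3/s$, and it is at most $2\sigma/s^2$ when $\|\widehat Q-Q_t\|\le\sigma$. Therefore, at every node,

$$\big(\mathbb E\|\widetilde J_t-H_t^{-1}\|^2\big)^{1/2}\le3N\sigma/s.\tag{2.4}$$

The same bound holds for $\widetilde K_t-K_t$ and $\widetilde L_t-L_t$.

Starting from a node of stage $t$, simulate the process up to stage $T$ and compute approximate gains at each node visited. Put

$$X_t=Y_t=I,\qquad X_\tau=\widetilde K_\tau X_{\tau-1},\qquad Y_\tau=\widetilde L_\tau Y_{\tau-1}.$$

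We first check that these products are stable. Replacing $K_\tau$ by $\widetilde K_\tau$ changes the expectation of $(K_\tau x)^\top(sI+Q_\tau)K_\tau x$ by at most

$$(s+2N)\,\frac3s\,\frac{3N\sigma}s\,\|x\|^2\le27N^4\sigma\|x\|^2\le s\|x\|^2.$$

Together with (2.3), this gives

$$\mathbb E\big[(\widetilde K_\tau x)^\top(sI+Q_\tau)\widetilde K_\tau x\mid\xi_{[\tau-1]}\big]\le x^\top(sI+Q_{\tau-1})x.$$

The same argument applies to the left gains. Iterating, and using $1+\|Q_t\|/s\le3N^2$, we obtain

$$\mathbb E\|X_\tau x\|^2\le3N^2\|x\|^2,\qquad\mathbb E\|Y_\tau x\|^2\le3N^2\|x\|^2.\tag{2.5}$$

Products of exact gains satisfy (2.5) as well.

Now consider the computable matrices

$$M_\tau:=A_\tau+B_\tau\widetilde K_\tau+\widetilde L_\tau^\top\bar B_\tau+\widetilde L_\tau^\top(D_\tau+sI)\widetilde K_\tau.$$

Since $H_\tau K_\tau=-\bar B_\tau$ and $L_\tau^\top H_\tau=-B_\tau$, we have

$$M_\tau+\widetilde L_\tau^\top Q_\tau\widetilde K_\tau=P_\tau+R_\tau,\qquad R_\tau:=(\widetilde L_\tau-L_\tau)^\top H_\tau(\widetilde K_\tau-K_\tau).$$

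Multiply by $Y_{\tau-1}^\top$ on the left and by $X_{\tau-1}$ on the right, take expectations and sum over $\tau$. The terms containing $P$ and $Q$ telescope, leaving

$$\widetilde Q_t:=\mathbb E\sum_{\tau>t}Y_{\tau-1}^\top M_\tau X_{\tau-1}=Q_t+\mathbb E\sum_{\tau>t}Y_{\tau-1}^\top R_\tau X_{\tau-1}.\tag{2.6}$$

By (2.4), at every node $\mathbb E\|R_\tau\|\le(s+3N)\,9N^2\sigma^2/s^2\le36N^5\sigma^2$. Testing (2.6) against two unit vectors and using (2.5), we get

$$\|\widetilde Q_t-Q_t\|\le108N^8\sigma^2\le\tfrac12N^{10}\sigma^2.\tag{2.7}$$

It remains to estimate $\widetilde Q_t$. Averaging independent trajectories does not suffice, since the expectation in (2.6) may be carried by exponentially rare scenarios. The next lemma overcomes this by resampling.

**Lemma 2.2** *Let $Z_t,\dots,Z_T$ be a Markov chain with a given initial state, which can be simulated from any state. Suppose its transitions produce rewards $r_\tau\in\mathbb R^d$, and put $V_\tau(Z):=\mathbb E[\sum_{i>\tau}r_i\mid Z_\tau=Z]$. Let $w>0$ be a computable function such that, for all $\tau$,*

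$$\mathbb E\,w(Z_\tau)\le\Lambda w(Z_t),\qquad\mathbb E\big[\|r_{\tau+1}+V_{\tau+1}(Z_{\tau+1})\|^2\mid Z_\tau\big]\le\Lambda^2w(Z_\tau)^2.$$

*Then, for $\eta,\beta\in(0,\frac12)$, one can estimate $V_t(Z_t)$ within $\eta w(Z_t)$, with probability at least $1-\beta$, by simulating $O(1)\,dT^3\Lambda^4\eta^{-2}\ln(d/\beta)$ transitions.*

The proof is in the Appendix.

Apply the lemma to the chain $(\xi_{[\tau]},X_\tau,Y_\tau)$, with the rewards appearing in (2.6) and $w=1+\|X\|_F^2+\|Y\|_F^2$. Here $V_\tau=Y_\tau^\top\widetilde Q_\tau X_\tau$, $\|\widetilde Q_\tau\|\le3N$ and $\|M_\tau\|\le5N^2$, and the gains have norm at most $2N$. In view of (2.5) we can take $\Lambda=N^4$. Making the sampling error at most $\frac12N^{10}\sigma^2$, we arrive at the following result.

**Lemma 2.3** *Let $\sigma\le N^{-6}$. From a $\sigma$-estimator at $s$ one can build an $N^{10}\sigma^2$-estimator at $s$ which uses $\sigma^{-O(1)}$ calls to it and $\sigma^{-O(1)}$ additional cost.*

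### 2.3 Continuation method

Fix $\delta\le N^{-36}$ and $h:=1/6000$. Suppose that $\delta$-estimators are available at all parameters not smaller than $(1+h)s$. Put

$$r:=\Big\lceil\frac{\ln(1/\delta)}{3\ln11}\Big\rceil,\qquad u_i:=s(1+h+ih/r),\quad i=0,\dots,r.$$

Let $\lambda_i$ be the Lagrange coefficients such that $p(s)=\sum_i\lambda_ip(u_i)$ for all polynomials $p$ of degree at most $r$. They satisfy

$$\sum_i|\lambda_i|=\sum_i\prod_{l\ne i}\frac{r+l}{|l-i|}\le\sum_i\frac{(2r)^r}{i!\,(r-i)!}=\frac{(4r)^r}{r!}\le11^r.$$

By Lemma 2.1, $Q_t(\cdot)$ is holomorphic and bounded by $3N$ on the disc of radius $s/2$ centered at $s$. Since $|u_i-s|\le2hs$ and $4h\le11^{-3}$, Cauchy's estimates show that its Taylor polynomial of degree $r$ at $s$ has error at most

$$3N\sum_{l>r}(4h)^l\le\tfrac12N\,11^{-3r}$$

at each $u_i$. Consequently, except with probability $(r+1)\delta^2$,

$$\Big\|\sum_i\lambda_i\widehat Q(u_i)-Q_t(s)\Big\|\le11^r\delta+\tfrac12N\,11^{-2r}\le\big(11+\tfrac12N\big)\delta^{2/3}\le N\delta^{2/3}.$$

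We have obtained an $N\delta^{2/3}$-estimator at $s$. Lemma 2.3 improves its accuracy to $N^{12}\delta^{4/3}\le\delta$. Thus one extrapolation followed by one correction reduces the parameter by the factor $1+h$, preserves the accuracy, and multiplies the cost by $\delta^{-O(1)}$.

To start the recursion, note that for $s\ge2/\delta$ we have $\|Q_t-\mathbb E[A_{t+1}\mid\xi_{[t]}]\|\le\delta/2$. By Chebyshev's inequality, the average of $\lceil4n\delta^{-4}\rceil$ samples of $A_{t+1}$ is then a $\delta$-estimator. From there, $O(1)\ln(1/\delta)$ steps reach $s=\mu$. This proves the main result of the section.

**Proposition 2.1** *For every $\delta\le N^{-36}$ there is a $\delta$-estimator at $s=\mu$ of cost $\exp\{O(1)\ln^2(1/\delta)\}$. It stores $\delta^{-O(1)}$ numbers and nodes.*

**Discussion.** Nested sampling of (2.2) has recursion depth $T$. Here the depth is logarithmic, because each level runs through the whole horizon at once. Correction alone would need a polynomially accurate initial guess, and extrapolation alone would lose a third of the correct digits at each step. Each operation supplies what the other needs.

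## 3 Nonquadratic and saddle point problems

A policy $x$ solves (1.1) if and only if

$$\mathbb E\sum_{t=1}^T\big[G_t(z_t)^\top(v_{t-1},v_t)+\mu x_t^\top v_t\big]=0\quad\text{for all policies }v.\tag{3.1}$$

We solve (3.1) under a weaker assumption, which does not require $G_t$ to be a gradient. Put $|z|_t:=(z^\top C_tz)^{1/2}$ and $\theta:=1-1/\rho$.

**(A3′)** The matrices $C_t$ satisfy (2.1). The mappings $g_t(z):=G_t(z)-C_tz$ satisfy $\|g_t(0)\|\le1$ and

$$\zeta^\top\big(g_t(z)-g_t(z')\big)\le\theta\,|\zeta|_t\,|z-z'|_t\qquad\forall\,\zeta,z,z'\in\mathbb R^{2n}.$$

Assumptions (A2) and (A3) imply (A3′). For twice differentiable $F_t$ this follows from $0\preceq-\nabla g_t\preceq\theta C_t$ and the Cauchy inequality. The general case follows by mollification.

Equation (3.1) also describes saddle points. Suppose that the coordinates of $x_t$ are divided between a minimizing and a maximizing player, that $F_t$ is convex-concave, and that the regularizing term enters with a minus sign for the maximizer. Then $G_t$ is the gradient with the maximizer's components negated. Every convex-concave quadratic $F_t$, suitably scaled, satisfies (A3′) with $\rho=1$, however strong its bilinear part is.

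### 3.1 Construction of the policy

Fix a node of stage $t\ge0$. We consider square integrable sequences $x=(x_t;x_{t+1},\dots,x_T)$ with a given initial value $x_t$. They are adapted to the process and to the randomization used so far, and $\mathbb E_\tau$ denotes the corresponding conditional expectation. Define

$$\|x\|_L^2:=\mathbb E\sum_{\tau>t}\|x_\tau\|^2,\qquad\|x\|_E^2:=\mathbb E\sum_{\tau>t}\big[|z_\tau|_\tau^2+\mu\|x_\tau\|^2\big],$$

so that $N^{-1/2}\|x\|_L\le\|x\|_E\le\|x_t\|+2\|x\|_L$.

Given $x$, put $(a_\tau,b_\tau):=g_\tau(z_\tau)$. Given also an initial value $y_t$, define $y=\mathcal Ax$ by

$$\begin{aligned}q_T&=0,\qquad q_{\tau-1}=\mathbb E_{\tau-1}\big[a_\tau+L_\tau^\top(b_\tau+q_\tau)\big],\\ y_\tau&=-H_\tau^{-1}(\bar B_\tau y_{\tau-1}+b_\tau+q_\tau),\end{aligned}\tag{3.2}$$

with all matrices taken at $s=\mu$. Then $\mathbb E_\tau[A_{\tau+1}y_\tau+B_{\tau+1}y_{\tau+1}+a_{\tau+1}]=Q_\tau y_\tau+q_\tau$. Collecting the terms which contain $v_\tau$, we find that for every adapted $v$ with $v_t=0$,

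$$\mathbb E\sum_{\tau>t}\Big[\big(C_\tau(y_{\tau-1},y_\tau)+g_\tau(z_\tau)\big)^\top(v_{\tau-1},v_\tau)+\mu y_\tau^\top v_\tau\Big]=0.\tag{3.3}$$

Subtract two such equations with the same $y_t$, and take for $v$ the difference of their solutions. By (A3′),

$$\|\mathcal Ax-\mathcal Ax'\|_E\le\theta\|x-x'\|_E.\tag{3.4}$$

Taking instead $v_\tau=y_\tau$ for $\tau>t$ in (3.3) gives $\|v\|_E^2\le\theta\|x\|_E\|v\|_E+(\|y_t\|+\sqrt{2T})\|v\|_L$. Hence

$$\|\mathcal Ax\|_E\le\theta\|x\|_E+2N(1+\|y_t\|).\tag{3.5}$$

For $t=0$ and zero initial values, $\mathcal A$ therefore has a unique fixed point $x^*$, and $\|x^*\|_E\le2N\rho$. It is nonrandomized and is the unique solution of (3.1).

We now imitate the iteration $x^j=\mathcal Ax^{j-1}$, $x^0\equiv0$, along a single scenario. Procedure $\pi_j$ maintains the current values of $x^1,\dots,x^j$. One *step* of $\pi_j$, at a node of stage $\tau$, is as follows.

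1. Perform a step of $\pi_{j-1}$ and set $(a_\tau,b_\tau)=g_\tau(x^{j-1}_{\tau-1},x^{j-1}_\tau)$.
2. Compute $\widetilde J_\tau$ from the $\delta$-estimator of Proposition 2.1.
3. Compute an estimate $\widehat q_\tau$ of $q_\tau$ in (3.2) by simulating the future of $\pi_{j-1}$, using Lemma 2.2.
4. Set $x^j_\tau=-\widetilde J_\tau(\bar B_\tau x^j_{\tau-1}+b_\tau+\widehat q_\tau)$.

**Lemma 3.1** *Let $\delta=N^{-\nu}$, where $\nu$ is a sufficiently large absolute constant, and let $j\le N^2$. Item 3 can be implemented with $N^{O(1)}$ steps of $\pi_{j-1}$, calls to the $\delta$-estimator and further operations, so that the following holds. If $\pi_j$ is started at any node from any values $x_t^1,\dots,x_t^j$, and $\omega:=1+\max_l\|x_t^l\|$, then*

$$\|x^j-\mathcal Ax^{j-1}\|_E\le N^{-3}\omega,\qquad\|x^j\|_E\le3N\rho\,\omega,$$

*where $\mathcal Ax^{j-1}$ has initial value $x_t^j$.*

The proof, including the details of item 3, is in the Appendix.

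Start at $t=0$ from zero values and take $J:=\lceil4\rho\ln N\rceil\le N^2$. By (3.4) and Lemma 3.1,

$$\|x^J-x^*\|_E\le2N\rho\,\theta^J+\rho N^{-3}\le3N^{-2}.$$

For problem (1.1), assumption (A3) and equation (3.1) give $f(x^J)-f(x^*)\le\frac12\|x^J-x^*\|_E^2$, where $f$ includes the expectation over the randomization. Each of the $J$ levels multiplies the cost by $N^{O(1)}$ and adds $N^{O(1)}$ to the memory. The $\delta$-estimator costs $N^{O(1)\ln N}$. We have proved the following.

**Theorem 3.1** *Suppose that (A1) and (A3′) hold and that an oracle returns $G_t$ and $C_t$. There is a randomized policy $x$ with*

$$\mathbb E\sum_{t=1}^T\|x_t-x_t^*\|^2\le\varepsilon^2$$

*whose execution along any scenario costs at most $N^{O(1)\rho\ln N}$ and stores $N^{O(1)}$ numbers and nodes. Under (A1)–(A3) it also satisfies $f(x)-f(x^*)\le\varepsilon$.*

### 3.2 Application to problems with linear dynamics

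Strong convexity is inessential, and linear equations can be included. Consider minimizing $f_0(x):=\mathbb E\sum_tF_t(z_t)$ under (A1)–(A3), subject to $W_tz_t=d_t$ with random data satisfying $\|W_t\|,\|d_t\|\le1$. This includes linear-quadratic control with random coefficients. Let $x^\circ$ be any feasible policy with $\|x^\circ\|_L^2\le N$, and put $\Delta(x):=\mathbb E\sum_t\|W_tz_t-d_t\|^2$.

After division by $2N^6$, and up to an additive constant, the function

$$f_0(x)+\tfrac12N^{-2}\|x\|_L^2+\tfrac12N^6\Delta(x)\tag{3.6}$$

has the form (1.1), with the same $\rho$ and with $2N^8$ in place of $N$. Theorem 3.1 yields a policy $x$ at which (3.6) is at most $f_0(x^\circ)+1/N$. The first two terms of (3.6) sum to at least $-N^3$, and $f_0(x^\circ)\le3N$. Therefore

$$f_0(x)\le f_0(x^\circ)+1/N,\qquad\Delta(x)\le N^{-2},$$

again at cost $N^{O(1)\rho\ln N}$.

## 4 Lower complexity bound

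In this section $\rho=1$ and $\xi_1$ is deterministic. We ask the algorithm only for a first stage decision. Let $f_1(x_1)$ denote the least cost of a policy beginning with $x_1$.

**Theorem 4.1** *Let $N$ be sufficiently large and $3\le T\le N$. Suppose that a randomized algorithm returns $\widehat x_1$ with $\mathbb Ef_1(\widehat x_1)-\min f_1\le1/N$ on every $T$-stage problem satisfying (A1)–(A3) with $\rho=1$, $n\le N$ and $\mu\ge1/N$. Then in the worst case it makes at least $N^{c\min\{T,\ln N\}}$ oracle calls. This remains true when the $\xi_t$ are independent and have known distributions.*

The proof embeds an iterated version of the Forrelation problem of Aaronson and Ambainis [1] in a least squares problem. The embedding is modeled on span programs [11]. Iterated promise problems were used for a similar purpose in [16].

### 4.1 A hard Boolean function

For a partial Boolean function $\psi$, let $R(\psi)$ be the least number of input bits that a randomized algorithm must read to compute $\psi$, with error probability at most $1/3$, on every input in its domain.

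Let $m$ be the largest power of two not exceeding $\sqrt N$. Let $U$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. For $a,b^+,b^-\in\{\pm1\}^m$ put $\Phi^\pm:=(b^\pm)^\top Ua/m$, and define

$$\psi(a,b^+,b^-)=\sigma\in\{\pm1\}\quad\text{if}\quad\Phi^\sigma\ge\tfrac14\ \text{ and }\ |\Phi^{-\sigma}|\le m^{-1/4}.$$

On all other inputs $\psi$ is undefined. We need the following weak form of the bound in [1], which is proved in the Appendix.

**Lemma 4.1** *For all large $m$ one has $R(\psi)\ge m^{1/5}$.*

Let $\psi_k$ be the function computed by a complete $3m$-ary tree of $\psi$-gates of height $k$. It is defined on those inputs for which every gate is defined.

The composition theorem of Gavinsky, Lee, Santha and Sanyal [6], specialized to partial Boolean functions $\varphi$ and $\psi$, states that

$$R(\varphi\circ\psi)\ge c\,R(\varphi)\sqrt{R(\psi)}.$$

Here $\varphi\circ\psi$ applies $\varphi$ to copies of $\psi$ on disjoint blocks of variables. For large $m$ it follows by induction that

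$$R(\psi_k)\ge m^{k/20}.\tag{4.1}$$

### 4.2 Reduction to a multistage problem

Put $\beta:=m^{-1/4}$, $n:=4m+1$ and $k:=\min\{T-2,\lfloor(\ln m)/40\rfloor\}$. We first construct a problem with regularization parameter $\beta$, and normalize it at the end.

A *literal* is a statement that a given vertex of the tree has value $\sigma$. Its height is the height of the vertex. If the vertex is a gate with inputs $(a,b^+,b^-)$, the literal has $4m$ *successors*: the literals "$a_i=\pm1$" and "$b_i^\sigma=\pm1$".

The stage 2 node carries the literal "the root has value $+1$". At each of the stages $3,\dots,k+2$, the process moves to a uniformly chosen successor. At a node carrying a gate literal, write the decision as

$$x=(\alpha,u^+,u^-,w^+,w^-)\in\mathbb R\times(\mathbb R^m)^4.$$

The coordinates $u_i^\pm$ correspond to the successors "$a_i=\pm1$", and $w_i^\pm$ to "$b_i^\sigma=\pm1$".

The cost at a node depends on the previous decision only through a scalar $y$. At stage 2, $y$ is the first coordinate of $x_1$. At later stages it is $\sqrt{4m}$ times the coordinate corresponding to the chosen successor. With $e:=m^{-1/2}(1,\dots,1)^\top$, the cost at a gate literal is $\frac12(\|r_1\|^2+\|r_2\|^2+r_3^2)$, where

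$$r_1=u^++u^--\alpha e,\qquad r_2=w^++w^--U(u^+-u^-),\qquad r_3=e^\top(w^+-w^-)-y.$$

At a leaf literal the cost is $0$ if the literal is true and $y^2/2$ if it is false. The first stage cost is minus the first coordinate of $x_1$, and $F_t=0$ for $t>k+2$. Only the leaf costs depend on the input of $\psi_k$, so one oracle call reads at most one input bit.

By homogeneity, the optimal expected cost from a node carrying a literal $\ell$ has the form $\lambda_\ell y^2/2$.

**Lemma 4.2** *Let $\ell$ have height $j$. Then $\lambda_\ell\le80^j\beta$ if $\ell$ is true, and $\lambda_\ell\ge12^{-j}$ if $\ell$ is false.*

**Proof.** The case $j=0$ is immediate. For $j\ge1$,

$$\lambda_\ell y^2=\min_x\Big\{\|r_1\|^2+\|r_2\|^2+r_3^2+\beta\|x\|^2+\sum_{\ell'}\lambda_{\ell'}x_{\ell'}^2\Big\},\tag{4.2}$$

where the sum is over the successors of $\ell$. Let $u',w'\in\mathbb R^m$ collect the coordinates corresponding to false successors. Then

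$$\begin{aligned}u^+-u^-&=\operatorname{diag}(a)(\alpha e+r_1-2u'),\\ w^+-w^-&=\operatorname{diag}(b^\sigma)\big(U(u^+-u^-)+r_2-2w'\big),\end{aligned}$$

and consequently

$$|y-\alpha\Phi^\sigma|\le\|r_1\|+\|r_2\|+|r_3|+2\|u'\|+2\|w'\|.\tag{4.3}$$

If $\ell$ is true, take $\alpha=y/\Phi^\sigma$ and $u'=w'=0$, and choose the remaining coordinates so that $r_1=r_2=0$. Then $r_3=0$, and both $(u^+,u^-)$ and $(w^+,w^-)$ have norm $|\alpha|\le4|y|$. By induction,

$$\lambda_\ell\le16(3\beta+2\cdot80^{j-1}\beta)\le80^j\beta.$$

If $\ell$ is false, then $(\Phi^\sigma)^2\le\beta$. By (4.3), the induction hypothesis and the Cauchy inequality, $y^2$ is at most $1+3+8\cdot12^{j-1}\le12^j$ times the expression in braces in (4.2). ∎

**Proof of Theorem 4.1.** Let $\lambda$ be the coefficient of the root literal and $y$ the first coordinate of $x_1$. Then

$$f_1(x_1)=-y+\tfrac12\lambda y^2+\tfrac12\beta\|x_1\|^2.$$

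Suppose that $f_1(x_1)\le\min f_1+1$. For large $m$ our choice of $k$ ensures $16\cdot960^k\beta\le1$.

If the root literal is true, then $\lambda+\beta\le12^{-k}/8$. Hence $\min f_1\le-4\cdot12^k$, and so $y\ge3\cdot12^k$. If it is false, then $-y+\frac1212^{-k}y^2\le1$, and so $y<3\cdot12^k$. Thus $x_1$ determines the value of $\psi_k$.

The Hessians of the stage costs have norm at most $4m+9\le5m$. Dividing the objective by $5m$ gives a problem satisfying (A1)–(A3), with $n\le N$ and $\mu=\beta/(5m)\ge1/N$. By Markov's inequality, the error of the algorithm on this problem exceeds $1/(5m)$ with probability at most $5m/N\le1/3$. The algorithm therefore computes $\psi_k$, and (4.1) completes the proof. ∎

**Discussion.** Up to about $\ln N$ stages, each further stage costs a factor polynomial in $N$, as it does in a sampled scenario tree. Theorem 3.1 shows that for bounded $\rho$ this growth then stops: $N$ stages are only polynomially harder than $\ln N$ stages.

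## 5 Appendix

**Proof of Lemma 2.2.** Let $p:=\lceil16dT^2\Lambda^4/\eta^2\rceil$. We maintain $p$ states $Z^i$ with weights $\gamma^i$, and an accumulator $\Sigma$. Initially $Z^i=Z_t$, $\gamma^i=1/p$ and $\Sigma=0$.

At stage $\tau$ put $\Gamma_\tau:=\sum_i\gamma^iw(Z^i)$, and produce each of the $p$ new states independently as follows. Choose $i$ with probability $\gamma^iw(Z^i)/\Gamma_\tau$ and simulate one transition from $Z^i$. Give the new state the weight $\gamma':=\Gamma_\tau/(p\,w(Z^i))$, and add $\gamma'$ times the reward to $\Sigma$.

For any integrable function $\phi$ of a transition, the weighted sum of its $p$ new values has conditional expectation $\sum_i\gamma^i\,\mathbb E[\phi\mid Z_\tau=Z^i]$. It follows that $\mathbb E\Gamma_\tau=\mathbb Ew(Z_\tau)\le\Lambda w(Z_t)$, and that

$$\Sigma+\sum_i\gamma^iV_\tau(Z^i)$$

is a martingale which starts at $V_t(Z_t)$ and ends at the final value of $\Sigma$. Each increment is a centered sum of $p$ conditionally independent terms, each with second moment at most $\Lambda^2\Gamma_\tau^2/p^2$. Its conditional expected norm is therefore at most $\Lambda\Gamma_\tau/\sqrt p$. Summing over $\tau$,

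$$\mathbb E\|\Sigma-V_t(Z_t)\|\le\frac{T\Lambda^2w(Z_t)}{\sqrt p}\le\frac{\eta w(Z_t)}{4\sqrt d}.$$

Thus each coordinate of $\Sigma$ has error at most $\eta w(Z_t)/\sqrt d$ with probability at least $3/4$. By Hoeffding's inequality, the coordinatewise median of $\lceil8\ln(d/\beta)\rceil$ independent runs has the required accuracy. ∎

**Proof of Lemma 3.1.** We use induction on $j$, starting from $x^0\equiv0$. In the error bounds below, the exponents $O(1)$ depend neither on $j$ nor on $\nu$.

Put $\omega_\tau:=1+\max_{l<j}\|x_\tau^l\|$. The induction hypothesis applies from every node and every initial state. Hence, for $i\ge\tau$,

$$\mathbb E_\tau\omega_i^2\le2+18jN^5\omega_\tau^2\le N^8\omega_\tau^2.\tag{5.1}$$

By (A3′) the mappings $g_i$ are 1-Lipschitz, so $\|(a_i,b_i)\|\le\omega_{i-1}+\omega_i$.

*Estimation of $q_\tau$.* Let $Y_\tau=I$ and $Y_i=\widetilde L_iY_{i-1}$, where the gains come from separate calls to the $\delta$-estimator. Define

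$$\widetilde q_\tau:=\mathbb E_\tau\sum_{i>\tau}\big(Y_{i-1}^\top a_i+Y_i^\top b_i\big).\tag{5.2}$$

With exact gains this formula gives $q_\tau$. Both vectors are functions of the node and of the state of $\pi_{j-1}$. By (2.5), (5.1) and the Cauchy inequality,

$$\|q_\tau\|,\ \|\widetilde q_\tau\|\le T\cdot\sqrt6N\cdot2N^4\omega_\tau\le N^7\omega_\tau.$$

Telescoping (3.2) gives

$$\widetilde q_\tau-q_\tau=\mathbb E_\tau\sum_{i>\tau}Y_{i-1}^\top(\widetilde L_i-L_i)^\top(b_i+q_i).$$

By (2.4), (2.5) and (5.1), this vector has norm at most $N^{16}\delta\omega_\tau$.

Apply Lemma 2.2 to the chain consisting of the node, the state of $\pi_{j-1}$ and the matrix $Y_i$, now started from $Y_\tau=\omega_\tau I$. Use the rewards in (5.2) and $w=\omega_i^2+\|Y_i\|_F^2$. Then $V_i=Y_i^\top\widetilde q_i$ and

$$r_{i+1}+V_{i+1}=Y_i^\top\big(a_{i+1}+\widetilde L_{i+1}^\top(b_{i+1}+\widetilde q_{i+1})\big).$$

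Since $\|\widetilde L_{i+1}\|\le2N$, (5.1) bounds the conditional root mean square of this vector by $N^{O(1)}\|Y_i\|\omega_i\le N^{O(1)}w$. The other hypothesis of Lemma 2.2 follows from (2.5) and (5.1). So the lemma applies with $\Lambda=N^{O(1)}$.

Take $\eta=\delta$ and $\beta=\delta^2$. Define $\widehat q_\tau$ by dividing the resulting estimate by $\omega_\tau$ and projecting it onto the ball of radius $N^7\omega_\tau$ centered at the origin. This uses $(N/\delta)^{O(1)}$ transitions, and

$$\big(\mathbb E\|\widehat q_\tau-q_\tau\|^2\big)^{1/2}\le N^{O(1)}\delta\omega_\tau,\tag{5.3}$$

where the expectation is over the simulation.

*Propagation of errors.* Let $y=\mathcal Ax^{j-1}$ and $d=x^j-y$. Then $d_t=0$ and $d_\tau=K_\tau d_{\tau-1}+e_\tau$, where

$$e_\tau=-(\widetilde J_\tau-H_\tau^{-1})(\bar B_\tau x^j_{\tau-1}+b_\tau+q_\tau)-\widetilde J_\tau(\widehat q_\tau-q_\tau).$$

All these variables are bounded, owing to the truncations in $\widetilde J_\tau$ and $\widehat q_\tau$. By (2.4), (5.1) and (5.3),

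$$\|e\|_L\le N^{O(1)}\delta\big(\omega+\|x^j\|_L\big).$$

Since $d_\tau=\sum_{t<i\le\tau}K_\tau\cdots K_{i+1}e_i$, (2.5) gives $\|d\|_L\le2N^2\|e\|_L$. By (3.5) and the induction hypothesis, $\|y\|_E\le(3N\rho\theta+2N)\omega$, and so $\|y\|_L\le N^3\omega$. Altogether,

$$\|d\|_L\le N^{O(1)}\delta\big(\omega+\|d\|_L\big).$$

For a sufficiently large absolute constant $\nu$, this implies $\|d\|_E\le2\|d\|_L\le N^{-3}\omega$. Finally, since $\rho\theta=\rho-1$,

$$\|x^j\|_E\le\big(3N(\rho-1)+2N+1\big)\omega\le3N\rho\,\omega.\qquad∎$$

**Proof of Lemma 4.1.** Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $\mathcal D_\sigma$ be the distribution of the input

$$a=\operatorname{sign}\zeta,\qquad b^\sigma=\operatorname{sign}(U\zeta),\qquad b^{-\sigma}=\operatorname{sign}\zeta'.$$

By the law of large numbers, the angles that $a$ and $U^\top b^\sigma$ make with $\zeta$ both converge in probability to $\arccos\sqrt{2/\pi}$. The cosine of twice this angle is $4/\pi-1>1/4$. Moreover, $\Phi^{-\sigma}$ has mean zero and variance $1/m$. Hence under $\mathcal D_\sigma$ we have $\psi=\sigma$ with probability $1-o(1)$.

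Allow the algorithm to read the Gaussian coordinates themselves, and fix its internal randomness. We may assume that it reads exactly $q=\lfloor m^{1/5}\rfloor$ distinct coordinates. The answers $y\in\mathbb R^q$ determine which coordinates were read. By the chain rule, the density of the answers at $y$ is the Gaussian density whose covariance $S(y)$ is that of these coordinates. This matrix has unit diagonal and off-diagonal entries of magnitude at most $m^{-1/2}$, so $\|S(y)-I\|\le\eta:=q/\sqrt m\le1/2$.

If all $3m$ coordinates were independent, $y$ would be standard Gaussian. The relative entropy of this law with respect to the actual one is

$$\tfrac12\,\mathbb E\big[\ln\det S(y)+y^\top(S(y)^{-1}-I)y\big]\le\tfrac32q\eta=o(1).$$

By Pinsker's inequality, the output distributions under $\mathcal D_+$ and $\mathcal D_-$ are within $o(1)$ of each other in total variation. This is impossible for an algorithm with error probability at most $1/3$. ∎
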